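\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\qed}{\hfill \rule{7pt}{7pt}}
\newcommand{\pf}{\noindent{\bf Proof.} }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Cost of Resisting Supplier Coalitions in Constrained Rationing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the rationing model of Bochet et al.~\cite{bims}, $n$ suppliers with single-peaked preferences send a divisible commodity to demanders along the links of a bipartite graph. Agents may misreport their peaks and may hide links, but cannot invent them. Chandramouli and Sethuraman~\cite{cs11} prove that the egalitarian mechanism is peak group strategyproof. They also state that no coalition of suppliers can, by misreporting links and peaks, help one of its members without hurting another. This second property fails when peaks are unequal. We study the cost of achieving it with mechanisms that use only peaks and links and never push an agent above his peak.

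If the demands are known capacities, the property can be achieved while giving every supplier at least his egalitarian allocation for the demands $d/H_n$, where $H_n$ is the harmonic number. This yields a $1/H_n$ fraction of the maximum flow. The factor $H_n$ is optimal up to an additive $O(\log\log n)$, among all mechanisms for the first guarantee and among symmetric mechanisms for the second. In contrast, the largest fraction of his {\em original} egalitarian allocation that can be promised to every supplier is $n^{-1+o(1)}$. If the demanders must also be given an incentive to reveal their peaks, no positive fraction of the maximum flow can be guaranteed, even with four suppliers and three demanders.
\end{abstract}

\section{Introduction}

Bochet et al.~\cite{bims,bim} extend Sprumont's rationing problem~\cite{spr} to markets in which only some supplier-demander pairs can trade. There is no money, and each agent has single-peaked preferences over the amount that he sends or receives. Their egalitarian mechanism selects a maximum flow that is as equal as the network allows; it is essentially the lexicographically optimal flow of Megiddo~\cite{meg}. In the two-sided model, no individual agent gains by misreporting his peak or by hiding links.

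Chandramouli and Sethuraman~\cite{cs11} consider coalitions, and count a deviation as profitable if no member loses and some member gains. They prove that no coalition profits from misreporting peaks, and observe that a supplier and a demander can profit from hiding a link. Their Theorems~4 and~5 (we refer to the arXiv version) state that a coalition drawn from one side of the market cannot profit from misreporting links, or links and peaks together. We call the latter property, for suppliers, {\em supplier group strategyproofness}. An example with three suppliers (\S\ref{ss:model}) shows that the egalitarian mechanism does not have it. A supplier who is at his peak can move his flow from one demander to another, at no cost to himself, and so make room for a friend. This leaves open whether some other mechanism has the property, and how close to the egalitarian allocation it can come.

Our main result is that, with known demands, the property costs a factor of $(1+o(1))\ln n$ in capacity. We define a {\em harmonic mechanism}, which runs the egalitarian algorithm on demands divided by $H_n=1+1/2+\cdots+1/n$, but forgets each supplier, and his flow, once he reaches his peak. The unused capacity is enough to carry the forgotten flow. This mechanism is supplier group strategyproof, and gives every supplier at least his egalitarian allocation in the scaled problem (Theorems~\ref{th:guarantee} and~\ref{th:gsp}). For large $n$, no mechanism can do the same with a factor below $\ln n-6\ln\ln n-3$. For symmetric mechanisms this lower bound applies even if we only wish to approximate the value of the maximum flow (Theorem~\ref{th:log}).

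Three natural ways of asking for more turn out to be far more expensive. First, if each supplier is to get an $\alpha$ fraction of his egalitarian allocation in the unscaled problem, then $\alpha\le n^{-1+o(1)}$ (Theorem~\ref{th:share}). This is barely better than cutting every demand into $n$ equal parts in advance. Second, requiring the mechanism to be non-bossy raises the factor in capacity to exactly $n$ (Theorem~\ref{th:bossy}), which bears on the last open question in~\cite{cs11}. Third, if the demanders' peaks must be elicited as well, no positive fraction of the maximum flow can be guaranteed (Theorem~\ref{th:two}). Thus the combination of incentive properties stated in~\cite{cs11} for the two-sided model is incompatible with any approximation of the maximum flow. Our lower bounds use only coalitions of at most two suppliers, just one of whom changes his report.

The closest earlier work is that of Bogomolnaia and Moulin~\cite{bm}, who treat the case in which all peaks equal 1. There the egalitarian mechanism {\em is} group strategyproof for each side, so the losses above are due to unequal peaks. They also show that no efficient deterministic matching rule has this property, because a matched agent can influence which partner he takes. That is the manipulation we exploit; see Babaioff et al.~\cite{bef} for related impossibilities with indivisible goods. These results concern exact efficiency, whereas ours bound the loss for mechanisms that may be both fractional and inefficient. Ortega~\cite{ort} proves group strategyproofness against the hiding of links in a multi-unit model without private peaks. Chandramouli and Sethuraman~\cite{cs20} treat, in general networks, the weaker notion in which every member of a coalition must gain. When only peaks are private, Moulin~\cite{mou} obtains efficiency and group strategyproofness for any closed convex feasible set. Our Lemma~\ref{lem:inv} is a form of the strong invariance property of~\cite{cs13}. Finally, forgetting the agents who drop out is an idea from the cost-sharing mechanisms of Moulin and Shenker~\cite{ms}, where harmonic efficiency losses also occur (see Dobzinski et al.~\cite{dmrs}).

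\section{Models and Notation}

Let $S$ be a set of $n$ suppliers and $D$ a finite set of demanders. A {\em problem} $(G,s,d)$ consists of a set of links $G\subseteq S\times D$ and peaks $s\in\mathbb{R}_+^S$, $d\in\mathbb{R}_+^D$. We write $f(X)$ for the set of demanders linked to some supplier in $X$, and $z_X$ for $\sum_{i\in X}z_i$. A {\em mechanism} assigns to each problem on $S\cup D$ net transfers $(x,y)$ that are implemented by a non-negative flow on $G$ and satisfy $x\le s$ and $y\le d$. Thus, like the egalitarian mechanism of~\cite{bims}, all our mechanisms are peak-only and respect the peaks. They need not be efficient. By the max-flow min-cut theorem, the possible allocations to the suppliers are the vectors $x$ with
\begin{equation}\label{eq:feas}
0\le x\le s,\qquad x_X\le d_{f(X)}\ \text{ for all }X\subseteq S.
\end{equation}
A mechanism is {\em symmetric} if renaming the suppliers and demanders merely permutes $x$ accordingly.

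An agent may have any single-peaked preference over his net transfer. If he receives $z$, which is at most his peak, then he can weakly prefer $z'$ only if $z'\ge z$. He strictly prefers $z'$, for some preference with the given peak, if and only if $z$ is below his peak and $z'>z$.

A link is present only if both of its ends report it, so a coalition of suppliers can remove links but not add them. A {\em deviation} by $A\subseteq S$ from $(G,s,d)$ is a problem $(G',s',d)$ obtained by changing peaks and deleting links of members of $A$. It is {\em profitable} if, for some preferences with peaks $s$, all members of $A$ are weakly better off and one is strictly better off. A mechanism is {\em supplier group strategyproof} if there is no profitable deviation. It is {\em supplier link group strategyproof} if there is none with $s'=s$. It is {\em peak strategyproof} for an agent if that agent never gains by changing only his own peak. Allowing further deviations would not affect our lower bounds.

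We consider two models. In \S\ref{s:known}, each $d_j$ is a known capacity and only the suppliers are strategic. (Unlike in the one-sided model of~\cite{bim}, demands need not be met exactly.) In \S\ref{s:two}, the demanders are strategic too.

\section{The Model with Known Demands}\label{s:known}

\subsection{Model}\label{ss:model}

Let $e=e(G,s,d)$ be the egalitarian allocation to the suppliers. It is the solution of (\ref{eq:feas}) that maximizes the smallest coordinate, then the second smallest, and so on~\cite{bims,meg}. Call $X$ {\em tight} if $e_X=d_{f(X)}$. By submodularity, unions and intersections of tight sets are tight. We use three standard facts.
\begin{itemize}
\item[(E1)] $e_S$ is the value of a maximum flow.
\item[(E2)] If $e_k<s_k$, then $k$ lies in a tight set $X$ with $e_i\le e_k$ for all $i\in X$. (Take the smallest tight set containing $k$. If it had a member with $e_i>e_k$, a little flow could be shifted from $i$ to $k$.)
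\item[(E3)] Call a component of $G$ with one demander $j$ and $N$ suppliers a {\em star of size $N$}. On a star, $e$ is the uniform rule. It gives each supplier at least $\min(s_i,d_j/N)$, and it allocates all of $d_j$ if the suppliers' peaks add up to at least $d_j$.
\end{itemize}

The egalitarian mechanism is not supplier link group strategyproof. Take demanders $a,b$ with $d=(2,2)$ and three suppliers with $s=(1,2,2)$. Supplier 1 is linked to both demanders, supplier 2 only to $a$, and supplier 3 only to $b$. Then $e=(1,3/2,3/2)$. If supplier 1 hides his link to $a$, the allocation becomes $(1,2,1)$, which is profitable for the coalition $\{1,2\}$.\footnote{The base case in the proof of Theorem~4 of~\cite{cs11} asserts that no member of the first bottleneck set is worse off after the deviation. Here supplier 3 is. The example does not affect the results of~\cite{cs11} on peaks.}

For $\alpha\in(0,1]$, we say that a mechanism has
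\begin{itemize}
\item {\em capacity guarantee} $\alpha$ if $x\ge e(G,s,\alpha d)$ in every problem;
\item {\em share guarantee} $\alpha$ if $x\ge\alpha\, e(G,s,d)$ in every problem;
\item {\em flow guarantee} $\alpha$ if $x_S\ge\alpha\, e_S(G,s,d)$ in every problem.
\end{itemize}
The first condition says that enlarging all capacities by a factor $1/\alpha$ would give every supplier at least his original egalitarian allocation. By (E1), each of the first two conditions implies the third.

As a baseline, the {\em fixed-split} mechanism reserves $d_j/n$ units at each demander for each supplier, and sets $x_i=\min(s_i,d_{f(i)}/n)$. A supplier's allocation depends only on his own report, and he cannot increase it when he is below his peak. So this mechanism is supplier group strategyproof. It has all three guarantees with $\alpha=1/n$.

\subsection{Harmonic Mechanism}

Discard the demanders with $d_j=0$, and let $c=d/H_n$. The algorithm increases a parameter $\lambda$ from zero. It maintains a set $T$ of {\em active} suppliers and a set $O$ of {\em open} demanders, initially $S$ and $D$, such that
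\begin{equation}\label{eq:inv}
\lambda|X|\le c_{f(X)\cap O}\qquad\text{for all }X\subseteq T.
\end{equation}
A set $X\subseteq T$ for which equality holds is a {\em bottleneck}. The slack in (\ref{eq:inv}) is submodular, so there is a largest bottleneck. We call $\lambda$ a {\em breakpoint} if there is a non-empty bottleneck or an active supplier has peak $\lambda$. At a breakpoint we do the following, in this order.
\begin{enumerate}
\item The members of the largest bottleneck $X$ are {\em frozen}: they get $x_i=\lambda$ and leave $T$. The demanders in $f(X)\cap O$ {\em close} and leave $O$.
\item Each remaining active supplier with $s_i=\lambda$ {\em retires}: he gets $x_i=\lambda$ and leaves $T$. Nothing is deducted from $c$.
\end{enumerate}
By the maximality of $X$, every non-empty $Z\subseteq T\setminus X$ satisfies, just before step~1,
$$c_{(f(Z)\cap O)\setminus f(X)}=c_{f(Z\cup X)\cap O}-\lambda|X|>\lambda|Z|.$$
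So after these steps (\ref{eq:inv}) is strict for non-empty sets, and $\lambda$ can be increased to the next breakpoint. The algorithm ends when $T$ is empty, after at most $n$ breakpoints. Each breakpoint is found by a parametric maximum flow computation, as in the egalitarian algorithm.

Let $p_j$ be the value of $\lambda$ at which $j$ closes, with $p_j=\infty$ if $j$ never closes. Just before any steps are taken at $\lambda$, the active and open sets are
$$T(\lambda)=\{i: x_i\ge\lambda\},\qquad O(\lambda)=\{j: p_j\ge\lambda\},$$
and these satisfy (\ref{eq:inv}) for every $\lambda\ge0$. A supplier with $x_i<s_i$ must have been frozen, so $p_j\le x_i$ for all $j\in f(i)$.

\begin{theorem}\label{th:guarantee}
The allocation $x$ satisfies (\ref{eq:feas}). The resulting mechanism is symmetric and has capacity guarantee $1/H_n$, and hence flow guarantee $1/H_n$.
\end{theorem}

\pf
Symmetry and $0\le x\le s$ are clear. Fix $X\subseteq S$, and let $z_k$ be the $k$th largest allocation in $X$. At least $k$ members of $X$ lie in $T(z_k)$, so (\ref{eq:inv}) gives $kz_k\le c_{f(X)}$. Summing over $k$, we get $x_X\le H_n c_{f(X)}=d_{f(X)}$.

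Now let $e=e(G,s,c)$, and suppose $t:=x_i<e_i$ for some $i$. Then $i$ belongs to the set $F$ of suppliers frozen at values $\lambda\le t$. We claim that
\begin{equation}\label{eq:frozen}
x_F=c_{f(F)},\qquad x_{F'}\le c_{f(F')}\ \text{ for all }F'\subseteq F.
\end{equation}
Indeed, the set $X$ frozen at $\lambda$ receives exactly the capacity of the demanders closing at $\lambda$. By (\ref{eq:inv}), $X\cap F'$ receives at most the capacity of those among them that lie in $f(F')$. Summing over the breakpoints $\lambda\le t$ proves the claim.

Let $Z$ be the union of the tight sets given by (E2) for the suppliers $k$ with $e_k<s_k$ and $e_k\le t$. Then $e_Z=c_{f(Z)}$, and $i\notin Z$ because $e_i>t$. Each $k\in F\setminus Z$ has $e_k=s_k$ or $e_k>t$, and therefore $e_k\ge x_k$. This is strict for $k=i$, so $e_{F\setminus Z}>x_{F\setminus Z}$. On the other hand, the feasibility of $e$, submodularity and (\ref{eq:frozen}) give
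$$e_{F\setminus Z}\;\le\; c_{f(F\cup Z)}-c_{f(Z)}\;\le\; c_{f(F)}-c_{f(F\cap Z)}\;\le\; x_F-x_{F\cap Z}\;=\;x_{F\setminus Z},$$
a contradiction.
\qed

\subsection{Group Strategyproofness}

\begin{theorem}\label{th:gsp}
The harmonic mechanism is supplier group strategyproof.
\end{theorem}

\pf
Consider a deviation by $A$ after which every member is weakly better off, and use primes for the run of the algorithm on the reported problem. Then $x'_i\ge x_i$ for all $i\in A$. We first show that no demander closes later than before.

Suppose otherwise. Among the demanders with $p'_j>p_j$, choose $j$ with the smallest $p_j$, and let $t=p_j$. By this choice, $O'(t)\subseteq O(t)$. Let $X$ be the set frozen at $t$ in the truthful run, and let $Y=f(X)\cap O(t)$ be the set closing at $t$, so that $c_Y=t|X|$. Define
$$X_1=X\cap T'(t),\qquad X_0=X\setminus X_1,\qquad Y_1=Y\cap O'(t),$$
and note that $j\in Y_1$.

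A supplier $i\in X_0$ has $x'_i<t=x_i\le s_i$. Hence $i\notin A$, his report is truthful, and he is frozen before $t$ in the second run. It follows that $f(X_0)$ is disjoint from $Y_1$. Applying (\ref{eq:inv}) to $X_0$ in the truthful run,
$$c_{Y_1}\;\le\; c_Y-c_{f(X_0)\cap O(t)}\;\le\; t|X|-t|X_0|\;=\;t|X_1|.$$
Since $G'\subseteq G$ and $O'(t)\subseteq O(t)$, we also have $f'(X_1)\cap O'(t)\subseteq Y_1$. Applying (\ref{eq:inv}) to $X_1$ in the second run,
$$t|X_1|\;\le\; c_{f'(X_1)\cap O'(t)}\;\le\; c_{Y_1}.$$
So equality holds throughout. Thus $X_1$ is a bottleneck at $t$ in the second run and, as all capacities are positive, $f'(X_1)\cap O'(t)=Y_1$. Hence all of $Y_1$ closes at $t$, contradicting $p'_j>t$. This proves $p'\le p$.

Only a supplier $i$ with $x_i<s_i$ can be strictly better off. For such a supplier, $p'_j\le p_j\le x_i$ for all $j\in f'(i)$. For $\lambda>x_i$, then, he has no open demander in the second run, and (\ref{eq:inv}) shows that $i\notin T'(\lambda)$. So $x'_i\le x_i$, and the deviation is not profitable.
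\qed

\subsection{A Matching Lower Bound}

We begin with three consequences of the incentive constraints. They hold whether or not the mechanism is efficient.

\begin{lemma}\label{lem:peak}
Suppose a mechanism is peak strategyproof for some agent, and fix all data other than his peak.
\begin{itemize}
\item[(a)] If he is below his peak, no other peak gives him a larger allocation.
\item[(b)] If some peak gives him $z$, then any peak $t\le z$ gives him exactly $t$.
\end{itemize}
\end{lemma}

\pf
An agent below his peak strictly prefers any given larger amount, for a suitable preference. This proves (a). In (b), an allocation below $t$ would contradict (a).
\qed

\begin{lemma}\label{lem:inv}
Under a supplier group strategyproof mechanism, suppose supplier $i$ changes his peak to $s'_i\ge x_i$, where either $s'_i\le s_i$ or $x_i<s_i$. Then no supplier's allocation changes.
\end{lemma}

\pf
Let $x'$ be the new allocation. If $x'_i<x_i$, then $i$ is below his peak in the new problem. If $x'_i>x_i$, he is below his peak in the old one. Both cases contradict Lemma~\ref{lem:peak}(a), so $x'_i=x_i$. If $x'_k\ne x_k$ for some other $k$, then $\{i,k\}$ has a profitable deviation from the problem in which $k$ gets less to the one in which he gets more.
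\qed

\begin{lemma}\label{lem:add}
Under a supplier link group strategyproof mechanism, adding links to suppliers who are at their peaks does not reduce any supplier's allocation.
\end{lemma}

\pf
Suppose first that the links are added to a single supplier $i$. In the larger network he can obtain his peak by hiding them, so he must obtain it by reporting truthfully. If some $k$ gets less in the larger network, then hiding the links is profitable for $\{i,k\}$. So nobody gets less, and every supplier who was at his peak stays there. We may therefore treat the suppliers one at a time.
\qed

\medskip
Lemma~\ref{lem:add} lets us superimpose allocations. Suppose a group of suppliers can be placed in several ways, and is at its peaks in each. If the group is given all of these links at once, every other supplier gets at least the {\em best} of his allocations over the placements. The following construction does this repeatedly.

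Fix integers $m\ge L\ge1$ and $r_1,\ldots,r_L\ge1$, and numbers $t_1,\ldots,t_L\ge0$. Set aside $m$ demanders with unit demand. For each $k\le L$, set aside $(m-k+1)r_k$ suppliers with peak $t_k$, who form {\em level} $k$. All other agents have fixed peaks and fixed links among themselves. A {\em staircase} is obtained by ordering the $m$ demanders as $j_1,\ldots,j_m$, and linking each supplier of level $k$ to a single demander in $D_k:=\{j_k,\ldots,j_m\}$, with $r_k$ such suppliers per demander. For $k\le L$, demander $j_k$ is then the center of a star of size $N_k:=r_1+\cdots+r_k$.

\begin{lemma}\label{lem:stair}
Let the mechanism be supplier link group strategyproof. Suppose that, in every staircase and for every $k\le L$, the level-$k$ suppliers linked to $j_k$ are at their peaks. Then
$$\sum_{k=1}^L (m-k+1)\,r_k t_k\le m.$$
\end{lemma}

\pf
Peaks are fixed throughout, so we write $x(G)$ for the allocation in network $G$. For a staircase $\sigma$, let $G_k(\sigma)$ be the network in which levels below $k$ are linked as in $\sigma$, and every supplier of level at least $k$ is linked to all of $D_k$. Thus $G_{L+1}(\sigma)$ is the network of $\sigma$ itself. We prove the following by downward induction on $k$: for every $\sigma$, we have $x(G_k(\sigma))\ge x(\sigma)$, and all suppliers of level at least $k$ are at their peaks in $G_k(\sigma)$. For $k=L+1$ there is nothing to prove.

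Let $k\le L$. Let $Q$ be the network in which levels up to $k$ are linked as in $\sigma$, and every supplier of level above $k$ is linked to all of $D_k$. For each $j\in D_k$, choose a staircase $\sigma^j$ that has the same $j_1,\ldots,j_{k-1}$ as $\sigma$, has the same links at levels up to $k$, and has $j$ in position $k$. For $j=j_k$, choose $\sigma$ itself.

The network $Q$ arises from $G_{k+1}(\sigma^j)$ by linking the suppliers of level above $k$ to $j$. These suppliers are at their peaks by the induction hypothesis, so Lemma~\ref{lem:add} gives
$$x(Q)\;\ge\; x(G_{k+1}(\sigma^j))\;\ge\; x(\sigma^j)\qquad\text{for all }j\in D_k.$$
The level-$k$ suppliers linked to $j$ are at their peaks in $\sigma^j$, and therefore in $Q$. As $j$ is arbitrary, all suppliers of level at least $k$ are at their peaks in $Q$. Now $G_k(\sigma)$ arises from $Q$ by adding links at level $k$. Another application of Lemma~\ref{lem:add} gives $x(G_k(\sigma))\ge x(Q)\ge x(\sigma)$, which completes the induction.

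In $G_1(\sigma)$ all levels are at their peaks, and their flow goes to $m$ demanders with unit demand. The inequality follows.
\qed

\begin{theorem}\label{th:log}
Let $n$ be sufficiently large and $|D|\ge(\ln n)^5$. Suppose that a mechanism
\begin{itemize}
\item[(a)] is supplier link group strategyproof and has capacity guarantee $\alpha$, or
\item[(b)] is symmetric and supplier group strategyproof, and has flow guarantee $\alpha$.
\end{itemize}
Then $1/\alpha\ge\ln n-6\ln\ln n-3$.
\end{theorem}

\pf
Let $q=\lfloor\ln n\rfloor$, $\ell=\lfloor\ln n-6\ln\ln n\rfloor$, $L=q\ell$ and $m=qL$. Starting from $N_0=0$, define $r_k=\lfloor N_{k-1}/q\rfloor+1$ and $N_k=N_{k-1}+r_k$. Then $r_k\ge N_k/(q+1)$. Also $N_k+q\le(1+1/q)(N_{k-1}+q)$, so $N_L\le q\exp(\ell)$. The constructions below use at most $mLN_L\le q^4\ell^2\exp(\ell)\le n$ suppliers and at most $mL=q^3\ell^2\le(\ln n)^5$ demanders. Any other agents have no links. In both cases we shall prove
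\begin{equation}\label{eq:goal}
(m-L+1)\,\frac{\alpha L}{q+1}\le m.
\end{equation}
This suffices: as $(m-L+1)/m\ge1-1/q$ and $\ell\le q$, it gives $1/\alpha\ge\ell(q-1)/(q+1)\ge\ell-2$.

(a) Take $t_k=\alpha/N_k$. In any staircase, the capacity guarantee and (E3) put the level-$k$ suppliers at $j_k$ at their peaks. Lemma~\ref{lem:stair} now gives (\ref{eq:goal}).

(b) A flow guarantee says nothing about any particular star, so we embed the staircase among many similar stars. Let the {\em base problem} consist of $m$ stars of size $N_k$ for each $k\le L$, with all peaks and demands equal to 1. By symmetry, all suppliers in stars of size $N_k$ get the same amount $b_k\le1$, and this remains so under any renaming of the agents. The maximum flow is $mL$, so $\sum_k N_kb_k\ge\alpha L$. Hence
\begin{equation}\label{eq:base}
\sum_{k=1}^L r_kb_k\ge\frac{\alpha L}{q+1}.
\end{equation}

The $b_k$ need not be monotone. Let $k_1<\cdots<k_h=L$ be the indices $k$ for which $b_k\ge b_{k'}$ for all $k'>k$, and let $k_0=0$. Then $b_{k_1}\ge\cdots\ge b_{k_h}$. Moreover $b_k\le b_{k_a}$ whenever $k_{a-1}<k\le k_a$, because the maximum of $b_k,\ldots,b_L$ is attained at one of $k_a,\ldots,k_h$.

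Consider staircases with $m$ demanders and $h$ levels, in which level $a$ has $N_{k_a}-N_{k_{a-1}}$ suppliers per demander, each with peak $b_{k_a}$. Such a staircase has one star of size $N_{k_a}$ for each $a<h$, and $m-h+1$ stars of size $N_L$. Let the agents outside the staircase form the remaining stars of the base problem, with unit peaks. The resulting problem is obtained from a renamed copy of the base problem by lowering the peaks in the staircase.

A supplier of level $a$ lies in a star of size $N_{k_{a'}}$ with $a'\ge a$. In the base problem he gets $b_{k_{a'}}$, which is at most his new peak $b_{k_a}$. By Lemma~\ref{lem:inv}, lowering these peaks one at a time changes no allocation. In particular, the level-$a$ suppliers at $j_a$ get $b_{k_a}$, which is their peak. Lemma~\ref{lem:stair} applies, and gives
$$m\;\ge\;(m-L+1)\sum_{a=1}^h (N_{k_a}-N_{k_{a-1}})\,b_{k_a}\;\ge\;(m-L+1)\sum_{k=1}^L r_kb_k.$$
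Together with (\ref{eq:base}), this proves (\ref{eq:goal}).
\qed

\subsection{Individual Shares and Bossiness}

We turn to the share guarantee. It forces a mechanism to nearly fill any star in which some supplier is below his peak and gets little. This rules out the reserve of capacity that the harmonic mechanism depends on. The next theorem needs no symmetry assumption.

\begin{theorem}\label{th:share}
Let $L\ge2$ be an integer and $M=2^{2^L}$. Suppose $n\ge2ML^2$ and $|D|\ge ML$. If a supplier group strategyproof mechanism has share guarantee $\alpha$, then
$$\alpha\le4ML^2\,n^{-1+2/(L-1)}.$$
Hence, when the number of demanders is unrestricted, the best share guarantee of such a mechanism is $n^{-1+o(1)}$.
\end{theorem}

\pf
The last sentence follows from the bound, since $L$ is arbitrary and the fixed-split mechanism attains $1/n$. Suppose that $\alpha$ exceeds the bound. Let
$$r=\lfloor n/(ML^2)\rfloor\ge2,\qquad \theta=\frac{2}{r\alpha},\qquad t_k=\theta^{k-1}\quad(1\le k\le L).$$
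As $r\ge n/(2ML^2)$, we have $\theta<n^{-2/(L-1)}$. Therefore $t_L<n^{-2}<\alpha/n$.

Take $ML$ demanders with unit demand. For each $k\le L$, form $(L-k+1)M$ {\em blocks} of level $k$, each consisting of $r$ suppliers with peak $t_k$. This uses at most $rML^2\le n$ suppliers; all other agents have no links. An {\em arrangement} links each block to a single demander in such a way that, for each $k$, exactly $M$ demanders hold one block from each of the levels $1,\ldots,k$ and nothing else. These demanders have {\em type} $k$. A demander of type $k$ is {\em served} if all suppliers in its level-$k$ block are at their peaks. Let $q_k$ be the probability that a uniformly random demander of type $k$, in a uniformly random arrangement, is served. Since $t_1=1$ and $r\ge2$, we have $q_1=0$. We shall contradict this.

Suppose that in some arrangement a demander $j$ of type $k$ is not served, and let $i$ be a supplier in its level-$k$ block with $x_i<t_k$. We make two observations.
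\begin{itemize}
\item Raise the peak of $i$ to 1. By Lemma~\ref{lem:inv}, $x$ does not change. By (E3), the egalitarian allocation of $i$ is now at least $1/n$, so $t_k>x_i\ge\alpha/n$. This is impossible for $k=L$, and so $q_L=1$.
\item Next, lower the peak of every other supplier at $j$ to his allocation. Again $x$ does not change. The egalitarian allocation of $i$ is now at least $1-y_j$, so $t_k>x_i\ge\alpha(1-y_j)$. Thus
\begin{equation}\label{eq:full}
y_j>1-t_k/\alpha.
\end{equation}
\end{itemize}

Fix $k<L$. Take an arrangement, and detach the level-$(k+1)$ block $B$ from a demander of type $k+1$. Call the result a {\em partial arrangement}. It has $M+1$ demanders holding exactly the levels $1,\ldots,k$, which we call its {\em sites}. Attaching $B$ to any site gives an arrangement. Let $W$ be the set of sites at which all of $B$, when attached there, is at its peaks.

We claim that for distinct $a,b\in W$, either $b$ is served when $B$ is attached to $a$, or $a$ is served when $B$ is attached to $b$. Suppose neither holds, and link $B$ to both $a$ and $b$. By Lemma~\ref{lem:add}, every supplier gets at least as much as in each of the two arrangements. By (\ref{eq:full}), the suppliers of levels $1,\ldots,k$ at $a$ then send more than $1-t_k/\alpha$ in total, and so do those at $b$. The block $B$ sends $rt_{k+1}=2t_k/\alpha$. So $a$ and $b$ together receive more than 2, which proves the claim.

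Choosing an arrangement, a demander $a$ of type $k+1$ and a demander $b$ of type $k$ is the same as choosing a partial arrangement and an ordered pair $(a,b)$ of distinct sites. Let $w=|W|$ for a uniformly random partial arrangement. Then $\mathbb{E}[w]=(M+1)q_{k+1}$, and the claim and convexity give
$$q_k\;\ge\;\frac{\mathbb{E}[w(w-1)]}{2M(M+1)}\;\ge\;\frac{q_{k+1}\big((M+1)q_{k+1}-1\big)}{2M}.$$
In particular, $q_k\ge q_{k+1}^2/4$ whenever $q_{k+1}\ge2/M$. Starting from $q_L=1$, induction gives $q_{L-h}\ge4\cdot4^{-2^h}\ge4/M$ for $h=0,\ldots,L-1$. Hence $q_1>0$, a contradiction.
\qed

\medskip
Call a mechanism {\em non-bossy} if a supplier who changes his peak or hides links, without changing his own allocation, changes no other supplier's allocation. The fixed-split mechanism is non-bossy. The next theorem shows that its capacity guarantee is the best possible for strategyproof mechanisms with this property.

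\begin{theorem}\label{th:bossy}
Let $|D|\ge2$. If a non-bossy mechanism admits no profitable deviation by a single supplier and has capacity guarantee $\alpha$, then $\alpha\le1/n$.
\end{theorem}

\pf
Let $d_a=1$ and $d_b=n/\alpha$, and let all suppliers have peak 1 and be linked only to $a$. Some supplier $i$ gets $x_i\le1/n$. For each other supplier $k$ in turn, lower his peak to $x_k$, then add a link to $b$, and then delete his link to $a$. He gets $x_k$ after each step: after the first by Lemma~\ref{lem:peak}(b), after the second because he could hide the new link, and after the third by the capacity guarantee and (E3). By non-bossiness, no supplier's allocation ever changes. At the end $i$ is alone at $a$, so $\alpha\le x_i\le1/n$.
\qed

\section{The Two-sided Model}\label{s:two}

The harmonic mechanism may leave a demander short even though a supplier linked to him wants to send more. Such a demander would inflate his peak if he could. We show that this defect cannot be removed, however much of the flow we are willing to give up.

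\begin{theorem}\label{th:two}
Let $n\ge4$ and $|D|\ge3$. A mechanism that is peak strategyproof for every supplier and every demander, and is supplier link group strategyproof, has no flow guarantee $\alpha>0$.
\end{theorem}

\pf
Suppose it has one, and let $K=4/\alpha$. We use four suppliers and three demanders with unit peaks; all other agents have no links. First, a demander who is linked to a supplier with peak $K$ must receive 1. Otherwise, by Lemma~\ref{lem:peak}(a), he still receives less than 1 when his peak is raised to $K$. The total flow is then less than $3<\alpha K$, although the maximum flow is at least $K$.

Give all four suppliers peak $K$. Consider the networks in which each supplier has exactly one link and each of the three demanders has at least one. There are $\binom42\cdot3!=36$ of them. In each, two suppliers share a demander, who receives 1. Mark one of these two suppliers whose allocation is positive. There are only $4\cdot3!=24$ possibilities for the identity of the marked supplier together with the links of the other three. So two of the networks have the same marked supplier $i$ and differ only in his link, which goes to $a$ in the first and to $b\ne a$ in the second. Let $u$ and $v$ be the other suppliers linked to $a$ and $b$ respectively.

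Let $t>0$ be the smaller of the two allocations of $i$, and change his peak to $t$. By Lemma~\ref{lem:peak}(b), he is at his peak in both networks. In the first, $v$ is the only supplier linked to $b$, so he sends 1. In the second, $u$ sends 1 for the same reason. Now link $i$ to both $a$ and $b$. Lemma~\ref{lem:add}, applied to each of the two networks, shows that $u$, $v$ and $i$ send at least $2+t$ to two demanders with unit peaks. This is a contradiction.
\qed

\medskip
The demanders' incentives were used only in the first paragraph, whose conclusion is automatic for a maximum flow. So even with known demands, no supplier group strategyproof mechanism always finds a maximum flow when $n\ge4$ and $|D|\ge3$.

\section{Conclusions}

With known demands, protection against coalitions of suppliers costs a factor of $\ln n-O(\log\log n)$ in capacity, and $H_n$ suffices. With strategic demanders it rules out every flow guarantee. Several questions remain. The main one is whether symmetry can be dropped from Theorem~\ref{th:log}(b). We have not excluded an asymmetric mechanism that obtains a constant fraction of the maximum flow by neglecting some suppliers. Second, our lower bounds let the number of demanders grow, and it would be useful to know the best guarantees when this number is fixed. Finally, Theorem~\ref{th:gsp} assumes that suppliers cannot invent links. If they can do so, and can then discard the flow assigned to the invented links, our lower bounds still hold, but we do not know whether a logarithmic factor is attainable.

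\end{document}
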